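# Learning Pruning Masks with Polylogarithmically Many Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable channel pruning learns a distribution over $m$ binary gates by backpropagation. Its convergence analysis typically assumes an unbiased gradient of the expected loss, which neither the straight-through estimator nor a continuous relaxation provides. We show that this assumption can be removed at a cost that is only polylogarithmic in $m$. We assume a bound $b_i$ on the stochastic derivative for each gate and measure the loss in units of $(m\sum_i b_i^2)^{1/2}$. At any fixed accuracy, $O(\log^{11}m)$ forward-backward passes then find an approximate Goldstein stationary point of the true discrete objective. No convexity or curvature bound is needed for the loss. The result extends, block by block, to joint training of the weights and a smooth hypernetwork, with bounded domains and bounded derivatives. Our method runs $O(\log m)$ relaxations together and perturbs the gate probabilities until their gradients agree on average. We also prove that $\Omega(\log m)$ passes are necessary. On the same smooth instances, methods that evaluate only binary masks need $\Omega(m/\log m)$ passes, and fixed or cooling relaxation schedules need $\Omega((m/\log m)^{1/3})$.

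## 1. Introduction

Neural networks are often too expensive for edge devices, and channel pruning is a standard way to shrink them. In federated learning, different devices may need different channels. Device-Wise Network Pruning (DWNP) by Gao *et al.* [7] therefore learns a server-side mask and one mask per device, all generated by a hypernetwork. The number $m$ of binary gates grows with the number of channels times the number of devices. Backpropagation is attractive here because one pass returns a derivative for every gate.

However, these derivatives describe infinitesimal changes, whereas pruning switches a channel off. The convergence theorem of [7] assumes an unbiased gradient oracle with bounded variance, but the algorithm uses the biased straight-through Gumbel-sigmoid estimator. The known remedies have drawbacks. Estimators based on loss values learn one number per pass. Continuous relaxations optimize a different objective, whose stationary points can be far from stationary for the discrete one.

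This leaves a basic question open. Can backpropagation provably optimize the discrete objective with a number of passes that barely depends on $m$?

We show that it can. Consider two relaxations at adjacent temperatures. Their values are close, although their gradients may differ. Moving along a persistent gradient difference would separate the values, so a random move in that direction must cancel the difference on average. The obstacle is that a low-temperature gradient can be read on only a few gates. We show that this is enough, because a sampled mask reveals little about which gates were moved. Applying the correction at all temperatures together links a cheap, high-temperature gradient to the true one.

Our contributions are as follows. All upper bounds use the per-gate derivative bounds of Assumption 3.1 and are relative to the unit defined there.

- We give a calibration procedure with polylogarithmic cost in $m$. For any adaptively chosen sequence of points, the average of its outputs approximates the average true gradient at nearby points (Theorem 3.3).
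- We obtain convergence to an approximate blockwise Goldstein stationary point in $O(\log^{11}m)$ passes, for fixed accuracy and regularity constants (Theorem 3.4). With frozen weights and free gate probabilities, this yields global guarantees for additive and monotone submodular objectives.
- We prove lower bounds showing that the optimal dependence on $m$ is $(\log m)^{\Theta(1)}$. Straight-through methods and cooling schedules need polynomially many passes in the worst case (Theorem 4.1).

## 2. Related Works

**Federated Network Pruning.** PruneFL [13] adapts a pruned model during federated training, and FedP3 [22] analyzes training under personalized pruning. DWNP [7] learns its masks by gradient descent and is our starting point. We study the gradient oracle that its analysis assumes. We use the same data for weights and masks, and do not address its bilevel formulation or its communication cost.

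**Gradients for Discrete Variables. (1) Unbiased Estimators.** REINFORCE [21] and DisARM [6] evaluate the loss at binary points. REBAR [19] adds a relaxation as a control variate.

**(2) Biased Estimators.** The straight-through estimator [2], ReinMax [15] and its refinements [20] use derivatives at binary points. Gumbel-softmax [12, 16] and piecewise linear relaxations [1] evaluate soft gates, and our relaxation is a variant of the latter. Shekhovtsov [18] analyzes the bias and variance of such estimators, and He and Wu [11] develop finite-order relaxations. We know of no earlier guarantee for the discrete objective with $m^{o(1)}$ passes under first-derivative bounds alone.

**Nonsmooth Optimization.** We use the stationarity notion of Goldstein [9], whose complexity was studied by Zhang *et al.* [23]. Our outer loop follows the online-to-nonconvex conversion of Cutkosky *et al.* [5]. Those dimension-free results require unbiased gradients of the objective. With function values alone, Kornowski and Shamir [14] obtain linear dependence on the dimension.

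Our proof also borrows telescoping over levels from multilevel Monte Carlo [8], control of vector averages from approachability [3], and the information bound on selection bias from Russo and Zou [17]. The new step is to use sparse perturbations to force adjacent relaxations to agree.

## 3. Method

### 3.1. Notations

There are $m\ge2$ gates, and $\kappa=\lceil\log_2m\rceil$. For $q\in[0,1]^m$, $\mathrm{Bern}(q)$ is the product distribution on $\{0,1\}^m$ with mean $q$. The vector $x^{i\to c}$ is $x$ with its $i$th entry replaced by $c$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\Pi$ for Euclidean projection.

### 3.2. Mask Learning Setting

Let $\mathcal L(W,x)$ be the loss with weights $W\in\mathcal W$ and gate values $x\in[0,1]^m$. A known map $p:\Theta\to[0,1]^m$ generates the gate probabilities. The sets $\mathcal W$ and $\Theta$ are compact and convex, with diameter at most one. The objective is

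$$H(W,\theta)=F(W,p(\theta)),\qquad F(W,q)=\mathbb E_{a\sim\mathrm{Bern}(q)}\,\mathcal L(W,a).\tag{1}$$

It depends only on the losses of actual pruned networks. Fix $A\ge1$.

**Assumption 3.1.** $\mathcal L$ is continuously differentiable. A *pass* at $(W,x)$ uses fresh randomness and returns unbiased estimates $G$ of $\nabla_x\mathcal L$ and $G^W$ of $\nabla_W\mathcal L$. There are constants $b_i\ge0$ such that, at every point,

$$\mathbb E\,G_i^2\le b_i^2,\qquad m\sum_ib_i^2\le1,\qquad\mathbb E\|G^W\|^2\le A^2.$$

The middle inequality fixes the unit of the loss and implies $\sum_ib_i\le1$. It holds up to a constant when each gate has influence $O(1/m)$. The algorithm does not need the individual $b_i$.

With frozen weights, differentiability is used only to integrate derivatives along coordinate lines. Backpropagation through ReLU networks also has this property [4].

**Assumption 3.2.** The Jacobian $J$ of $p$ satisfies, for all $\theta,\theta',u,u'\in\Theta$,

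$$\|J(\theta)\|\le A\sqrt m,\quad\|J(\theta)-J(\theta')\|\le A\sqrt m\,\|\theta-\theta'\|,\quad\|J(\theta)(u-u')\|_\infty\le A.$$

This holds for a hypernetwork whose outputs are each $A$-Lipschitz and $A$-smooth. It also holds with $A=1$ for *free probabilities* in any closed convex budget set $P\subseteq[0,1]^m$, by taking $\Theta=P/\sqrt m$ and $p(\theta)=\sqrt m\,\theta$.

The expected objective of DWNP has the form (1). Each of its terms involves either the server mask $\mathbf a^0$ or one device mask $\mathbf a^0\odot\mathbf a^n$, and each of these masks has independent entries. By linearity of expectation, we may give each device its own independent copies of the two masks. One pass is then one local pass on every device.

### 3.3. Stationarity

We assume no curvature bound, so we allow gradients to be averaged over a small neighborhood [9]. Consider the points $(W',q)\in\mathcal W\times[0,1]^m$ with $\|W'-W\|\le\delta$ and $\|q-p(\theta)\|_\infty\le\delta$. Let $\mathcal G_q$ and $\mathcal G_W$ be the convex hulls of $\nabla_qF$ and $\nabla_WF$ over these points. Define

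$$\mathrm{gap}_\delta(W,\theta)=\min_{g\in\mathcal G_q}\max_{u\in\Theta}\langle g,J(\theta)(\theta-u)\rangle+\min_{h\in\mathcal G_W}\max_{V\in\mathcal W}\langle h,W-V\rangle.\tag{2}$$

For $\delta=0$ this is the usual Frank-Wolfe gap of $H$. The neighborhood is taken in the gate probabilities, and the two blocks may use different convex combinations. With frozen weights the second term vanishes.

### 3.4. Reading a Relaxed Gradient on a Few Gates

We suppress $W$ in this subsection and the next. Given a temperature $\tau\in(0,1)$, draw $a\sim\mathrm{Bern}(q)$ and a set $S$ of *rate* $\tau$, meaning that it contains each gate independently with probability $\tau$. Let $z_i$ be independent and uniform on $[0,1]$ for $i\in S$, and let $z_i=a_i$ otherwise. The relaxed objective is

$$F_\tau(q)=\mathbb E\,\mathcal L(z).$$

Suppose we have a list of pairs (loss, point) and a set $U$ of rate $s\ge\tau$. The procedure $\mathrm{Read}(\tau,U,\text{list})$ estimates, on $U$, the average of $\nabla F_\tau$ over the list. It makes $M$ independent passes. Pass $j$ picks a uniform pair from the list, forms $S_j$ by keeping each element of $U$ with probability $\alpha=\tau/s$, and evaluates that loss at the corresponding $z_j$. The output is

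$$\hat\mu_i=\frac{1-\tau}{\alpha M}\sum_{j=1}^M\mathbf 1[i\in S_j]\,G_i(z_j),\qquad i\in U.\tag{3}$$

Its relative accuracy depends only on $\alpha$ and $M$. A low temperature is therefore no more expensive than a high one, provided that we read proportionally fewer gates.

### 3.5. Calibration across Temperatures

Fix $\eta\le\min\{1/8,1/\kappa\}$ with $1/\eta$ a positive integer, and set

$$s_k=2^{-k},\qquad\tau_k=\eta^4s_k,\qquad R=\eta^{-2},\qquad M=\eta^{-8}.$$

> **Algorithm 1: Calibrated Gradients**
>
> In round $t=1,\dots,R$, receive a loss $\mathcal L_t$ and a point $q_t\in[2\eta,1-2\eta]^m$.
>
> 1. For $k=0,\dots,\kappa-1$, independently:
>    - Draw a set $U_k$ of rate $s_k$ and a uniform $\omega_k\in[0,1]$.
>    - Run Read on $U_k$ with the list $(\mathcal L_j,x_j)_{j<t}$, at temperatures $\tau_k$ and $\tau_{k+1}$. Call the results $\hat\mu$ and $\hat\mu'$.
>    - Set $e_{k,i}=\eta^2\tanh\big(\eta m(t-1)(\hat\mu_i-\hat\mu_i')\big)$ for $i\in U_k$, and $e_{k,i}=0$ otherwise. If $t=1$, skip Read and set $e_k=0$.
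> 2. Set $x_t=q_t+\sum_k\omega_ke_k$.
> 3. Return $\hat g_t=\mathrm{Read}(\tau_0,[m],(\mathcal L_t,x_t))$, with $s=1$.

The perturbation $x_t-q_t$ is computed from earlier rounds and fresh randomness. It does not use $q_t$.

### 3.6. Joint Training of Weights and Masks

Given $\varepsilon\in(0,1]$, set

$$\rho=\frac{\varepsilon}{8A},\qquad K=\Big\lceil\frac{64A^2}{\varepsilon^2}\Big\rceil,\qquad\frac1\eta=\Big\lceil\frac{256A(\kappa+1/\varepsilon)}{\varepsilon}\Big\rceil.\tag{4}$$

The map $\iota(q)=(1-4\eta)q+2\eta\mathbf 1$ moves probabilities away from the boundary.

> **Algorithm 2: Learning Weights and Masks**
>
> Run $K$ epochs from any initial point. An epoch with center $(W,\theta)$ starts a fresh copy of Algorithm 1 and sets $V_1=W$, $u_1=\theta$. For $t=1,\dots,R$:
>
> 1. Set $W_t^+=W+\rho(V_t-W)$ and $\theta_t^+=\theta+\rho(u_t-\theta)$. Draw $(W_t,\theta_t)$ uniformly on the segment from $(W,\theta)$ to $(W_t^+,\theta_t^+)$.
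> 2. Let $\hat h_t$ be the weight gradient from one pass at $(W_t,a)$, with $a\sim\mathrm{Bern}(p(\theta))$.
> 3. Submit $\mathcal L(W_t^+,\cdot)$ and $q_t=\iota(p(\theta_t))$ to Algorithm 1, and receive $\hat g_t$.
> 4. Set $V_{t+1}=\Pi_{\mathcal W}(V_t-\frac\eta A\hat h_t)$ and $u_{t+1}=\Pi_\Theta(u_t-\frac\eta AJ(\theta_t)^\top\hat g_t)$.
>
> The next center is $(W_t^+,\theta_t^+)$ for a uniform $t$. Output the center of a uniformly chosen epoch.

### 3.7. Theoretical Guarantee of Convergence

**Theorem 3.3.** *Suppose that the losses $\mathcal L_t$ satisfy Assumption 3.1 with common bounds $b_i$, and let $F^t(q)=\mathbb E_{a\sim\mathrm{Bern}(q)}\mathcal L_t(a)$. Each pair $(\mathcal L_t,q_t)$ may depend on all earlier rounds. Algorithm 1 uses at most $(2\kappa+1)\eta^{-10}$ passes, satisfies $\|x_t-q_t\|_\infty\le\eta$, and*

$$\mathbb E\,\Big\|\frac1R\sum_{t=1}^R\big(\hat g_t-\nabla F^t(x_t)\big)\Big\|_1\le16\kappa\eta.$$

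An individual $\hat g_t$ may be badly biased. The theorem controls only the average, which is all that optimization requires.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, Algorithm 2 outputs $(W,\theta)$ with $\mathbb E\,\mathrm{gap}_\varepsilon(W,\theta)\le\varepsilon$ after*

$$O\big(A^{12}\varepsilon^{-12}\,(\log m)\,(\log m+1/\varepsilon)^{10}\big)$$

*passes.*

Additional structure gives stronger conclusions. The conditions below concern only the losses of binary masks.

**Corollary 3.5.** *In Theorem 3.4, suppose that the weights are frozen, and let $\hat p$ be the output probabilities.*

*(a) If $\|\nabla F(q)-\nabla F(q')\|_1\le\Lambda\|q-q'\|_\infty$ for all $q,q'$, then $\mathbb E\,\mathrm{gap}_0\le(1+A\Lambda)\varepsilon$.*

*(b) With free probabilities in $P$, if $\mathcal L$ is additive on $\{0,1\}^m$, then $\mathbb EF(\hat p)\le\min_PF+\varepsilon$.*

*(c) With free probabilities in $P$, if $-\mathcal L$ is nonnegative, monotone and submodular on $\{0,1\}^m$, then $\mathbb E[-F(\hat p)]\ge\frac12\max_P(-F)-2\varepsilon$.*

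The proofs are in Appendix A.

## 4. Comparison with Baselines

### 4.1. Settings

We compare methods through lower bounds, and report no experiments. The weights are frozen, the probabilities are free in $[0,1]^m$, and each pass returns the exact loss and gradient. Methods may be randomized and fully adaptive. Define the *softness* of a query by

$$r(x)=\sum_i16x_i^2(1-x_i)^2.$$

It is zero on binary masks and at most the number of non-binary gates. For Gumbel-sigmoid with bounded logits and temperature $\tau\le1$, its mean has order $\tau m$.

**Baselines.** **(1)** A run is *$k$-soft* if every query has $r(x)\le k$. Straight-through, ReinMax, REINFORCE and DisARM are $0$-soft, whatever optimizer uses them. **(2)** For $B\ge1$, a run is *$B$-cooling* if, among its queries with $r(x)>m^{1/3}$, none has more than $B$ times the softness of an earlier one. This models fixed and decreasing temperatures, with binary queries interleaved freely.

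### 4.2. Results

**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all large $m$, there is a family of losses that are additive on $\{0,1\}^m$ and satisfy $|\partial_i\mathcal L|\le1/m$ and $\|\nabla^2\mathcal L\|\le1/m$. Suppose that a method uses at most $T$ passes and achieves $\mathbb EF(\hat p)\le\min F+\varepsilon_0$ on every member. Then:*

*(i) $T\ge c\log m$.*

*(ii) If its run on each member is $k$-soft with probability at least $7/8$, then $T\ge cm/(k+\log m)$.*

*(iii) If its run on each member is $B$-cooling with probability at least $7/8$, then $T\ge c\,(m/(B^2\log m))^{1/3}$.*

For additive losses, $\mathrm{gap}_\delta=F(\hat p)-\min F$ for every $\delta$. The bounds therefore apply to the task of Theorem 3.4. The proof is in Appendix B.

| Method | Passes |
|---|---|
| Binary queries, including straight-through | $\Omega(m/\log m)$ |
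| Fixed or cooling temperature ($B$ constant) | $\Omega((m/\log m)^{1/3})$ |
| Any method | $\Omega(\log m)$ |
| **Algorithm 2** | $O(\log^{11}m)$ |

Table 1. Worst-case cost at a fixed small accuracy.

By part (iii), a polylogarithmic method must be able to raise the softness of its queries by a polynomial factor during training.

## 5. Conclusion

Under per-gate derivative bounds, the cost of reaching approximate Goldstein stationarity for the discrete pruning objective is $(\log m)^{\Theta(1)}$ passes at fixed small accuracy. Binary queries and cooling schedules cannot attain this cost. The result is about complexity: our exponents and constants are too large for direct use at present network sizes. The exact power of $\log m$ remains open, as does the cost of making $\mathrm{gap}_0$ small without a smoothness assumption on $F$.

## A. Proof for the Convergence of Algorithms 1 and 2

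### A.1. Useful Lemmas

**Lemma A.1.** *The functions $F$ and $F_\tau$ are multilinear in $q$, and their $i$th partial derivatives are at most $b_i$ in absolute value. Moreover, on $[0,1]^m$,*

$$\partial_iF_\tau(q)=(1-\tau)\,\mathbb E[\partial_i\mathcal L(z)\mid i\in S],\qquad|F_\tau-F|\le\tau,\qquad\|\nabla F_\tau-\nabla F\|_1\le2\tau m.$$

*Proof.* The coordinates of $z$ are independent, and the law of $z_i$ is affine in $q_i$. Hence $F_\tau$ is multilinear and

$$\partial_iF_\tau(q)=(1-\tau)\,\mathbb E[\mathcal L(z^{i\to1})-\mathcal L(z^{i\to0})].$$

The same holds for $F$ with $\tau=0$. Writing the difference as an integral of $\partial_i\mathcal L$ gives the identity. Since $|\partial_i\mathcal L|\le b_i$, it also gives the derivative bounds.

Next, $|F_\tau-F|\le\sum_ib_i\,\mathbb E|z_i-a_i|\le\tau$. Each partial derivative of the multilinear function $F_\tau-F$ is a difference of two of its values, so it is at most $2\tau$ in absolute value. □

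**Lemma A.2.** *Fix a list, and let $\mu$ be the average of $\nabla F_\tau$ over it. If $U$ has rate $s$, then (3) satisfies*

$$\mathbb E[(\hat\mu_i-\mu_i)^2\mid i\in U]\le b_i^2\Big(\alpha+\frac1{\alpha M}\Big).$$

*If $s=1$, then $\hat\mu$ is unbiased and the term $\alpha$ can be omitted.*

*Proof.* Given $U\ni i$, the passes are independent, so $\mathrm{Var}(\hat\mu_i\mid U)\le b_i^2/(\alpha M)$. The conditional mean is $\mathbb E[\varphi(S\setminus\{i\})\mid U]$, where

$$\varphi(S')=(1-\tau)\,\mathbb E[\partial_i\mathcal L(z)\mid S=S'\cup\{i\}]$$

and the expectation includes the choice from the list. We have $|\varphi|\le b_i$. After averaging over $U$, the set $S\setminus\{i\}$ has rate $\tau$ in $[m]\setminus\{i\}$, so $\mathbb E\varphi=\mu_i$ by Lemma A.1. This settles the case $s=1$.

For $s<1$ and $j\ne i$, let $X_j$ and $X_j'$ be the indicators of $j\in S$ and $j\in U$, standardized to mean zero and variance one. The pairs $(X_j,X_j')$ are independent, and $\mathbb E[X_j\mid U]=\beta X_j'$ with

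$$\beta^2=\frac{\tau(1-s)}{s(1-\tau)}\le\alpha.$$

Expand $\varphi=\sum_Qc_Q\prod_{j\in Q}X_j$ over subsets $Q\subseteq[m]\setminus\{i\}$. Then $\mathbb E[\varphi\mid U]=\sum_Qc_Q\beta^{|Q|}\prod_{j\in Q}X_j'$. Both families of products are orthonormal, so the variance of this conditional mean is at most $\alpha\sum_Qc_Q^2\le\alpha b_i^2$. Adding the two variances proves the claim. □

The next lemma is the main step. It says that a sparse random move along $v$ controls the derivative along the whole dense vector $v$.

**Lemma A.3.** *Let $\eta\le1/8$, and fix $q\in[\eta,1-\eta]^m$ and $v\in[-1,1]^m$. Let $\Phi$ be multilinear, with $|\Phi|\le\frac32\eta^4s$ and $|\partial_i\Phi|\le2b_i$ on $[0,1]^m$. Let $U$ have rate $s$. Let $\hat v\in[-1,1]^U$ be random, with arbitrary dependence on $U$, and suppose that*

$$\mathbb E[|\hat v_i-v_i|\mid i\in U]\le4\eta mb_i.$$

*Put $e=\eta^2\hat v$ on $U$ and $e=0$ elsewhere. For an independent uniform $\omega\in[0,1]$ and $x=q+\omega e$,*

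$$|\mathbb E\langle v,\nabla\Phi(x)\rangle|\le11\eta.$$

*Proof.* Write $U_i=\mathbf 1[i\in U]$. Integration over $\omega$ gives $\mathbb E\langle e,\nabla\Phi(x)\rangle=\mathbb E[\Phi(q+e)-\Phi(q)]$. Dividing by $\eta^2$, we obtain

$$\Big|\mathbb E\sum_{i\in U}\hat v_i\,\partial_i\Phi(x)\Big|\le3\eta^2s\le\eta s.$$

Replacing $\hat v$ by $v$ changes the expectation by at most $\sum_is\cdot4\eta mb_i\cdot2b_i\le8\eta s$. Thus

$$\Big|\sum_iv_i\,\mathbb E[U_i\,\partial_i\Phi(x)]\Big|\le9\eta s.\tag{5}$$

It remains to replace $U_i$ by its mean $s$. Given $(U,e,\omega)$, draw $y\sim\mathrm{Bern}(x)$. Since $\partial_i\Phi$ is multilinear, $\partial_i\Phi(x)=\mathbb E[\partial_i\Phi(y)\mid U,e,\omega]$. With $\pi_i=\Pr(U_i=1\mid y)$, it follows that

$$|\mathbb E[(U_i-s)\,\partial_i\Phi(x)]|=|\mathbb E[(\pi_i-s)\,\partial_i\Phi(y)]|\le2b_i\,\mathbb E|\pi_i-s|.$$

Let $I_i=I(U_i;y)$ be the mutual information in nats. Squared Hellinger distance is at most KL divergence, so $\mathbb E(\sqrt{\pi_i}-\sqrt s)^2\le I_i$. Also, $\mathbb E(\sqrt{\pi_i}+\sqrt s)^2\le4s$. By Cauchy-Schwarz, $\mathbb E|\pi_i-s|\le2\sqrt{sI_i}$.

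Because the $U_i$ are independent,

$$\sum_iI_i\le I(U;y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(x)\,\|\,\mathrm{Bern}(q)\big)\le\sum_i\frac{\mathbb E\,e_i^2}{q_i(1-q_i)}\le2sm\eta^3.$$

Using Cauchy-Schwarz again, together with $\sum_ib_i^2\le1/m$, we get

$$\sum_i|\mathbb E[(U_i-s)\,\partial_i\Phi(x)]|\le4\sqrt s\sum_ib_i\sqrt{I_i}\le4\sqrt2\,s\,\eta^{3/2}\le2\eta s.$$

Combine this with (5) and divide by $s$. □

### A.2. Proof of Theorem 3.3

Each round makes at most $2\kappa+1$ calls to Read, which gives the pass count. Also, $\|x_t-q_t\|_\infty\le\kappa\eta^2\le\eta$.

Fix a level $k$ and put $\gamma=\eta m$. Define

$$\Phi_t=F^t_{\tau_k}-F^t_{\tau_{k+1}},\qquad d_t=\nabla\Phi_t(x_t),\qquad v_{t,i}=\tanh\Big(\gamma\sum_{j<t}d_{j,i}\Big).$$

Condition on the earlier rounds, on $(\mathcal L_t,q_t)$, and on the perturbations of the other levels in round $t$. This fixes $v_t$, $\Phi_t$ and the point

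$$q=q_t+\sum_{l\ne k}\omega_le_l\in[\eta,1-\eta]^m.$$

The randomness of level $k$ is still fresh.

The two calls to Read have $\alpha=\eta^4$ and $\alpha=\eta^4/2$. By Lemma A.2, each has mean squared error at most $3\eta^4b_i^2$ given $i\in U_k$. The function $\tanh$ is $1$-Lipschitz and $\gamma(t-1)\le m/\eta$. Hence $\hat v=e_k/\eta^2$ satisfies

$$\mathbb E[|\hat v_i-v_{t,i}|\mid i\in U_k]\le\frac m\eta\cdot2\sqrt3\,\eta^2b_i\le4\eta mb_i.$$

Lemma A.1 gives $|\Phi_t|\le\tau_k+\tau_{k+1}=\frac32\eta^4s_k$ and $|\partial_i\Phi_t|\le2b_i$. Lemma A.3 therefore yields

$$\mathbb E\langle v_t,d_t\rangle\le11\eta.\tag{6}$$

Now let $\phi(u)=\gamma^{-1}\log\cosh(\gamma u)$. It satisfies $\phi(0)=0$, $\phi'(u)=\tanh(\gamma u)$, $\phi''\le\gamma$ and $\phi(u)\ge|u|-1/\gamma$. Apply Taylor's inequality to the successive partial sums of $d_{t,i}$, and sum over $i$. Since $\|d_t\|^2\le4/m$,

$$\Big\|\sum_td_t\Big\|_1\le\frac m\gamma+\sum_t\langle v_t,d_t\rangle+\frac\gamma2\sum_t\|d_t\|^2\le\frac1\eta+\sum_t\langle v_t,d_t\rangle+2\eta R.$$

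With (6) and $R=\eta^{-2}$, this gives $\mathbb E\|\frac1R\sum_td_t\|_1\le14\eta$.

Summing over the $\kappa$ levels, the differences telescope to $\nabla F^t_{\tau_0}(x_t)-\nabla F^t_{\tau_\kappa}(x_t)$. At the lowest temperature, Lemma A.1 gives

$$\|\nabla F^t_{\tau_\kappa}-\nabla F^t\|_1\le2\eta^4\le\eta.$$

At the highest temperature, Lemma A.2 with $s=1$ gives

$$\mathbb E\|\hat g_t-\nabla F^t_{\tau_0}(x_t)\|_1\le\eta^2\sum_ib_i\le\eta.$$

The total is at most $(14\kappa+2)\eta\le16\kappa\eta$. □

### A.3. Descent Lemma

**Lemma A.4.** *Fix the center $(W,\theta)$ of an epoch of Algorithm 2, and let $(W',\theta')$ be the next center. Then*

$$\mathrm{gap}_\varepsilon(W,\theta)\le\frac{H(W,\theta)-\mathbb EH(W',\theta')}\rho+24A\kappa\eta+2A\rho+\frac{8\eta}\rho.$$

*Proof.* Write $J_t=J(\theta_t)$. By Lemma A.2, $\hat g_t$ has conditional mean $\nabla F^t_{\tau_0}(x_t)$, whose $\ell_1$ norm is at most one. The same lemma gives $\mathbb E\|\hat g_t\|^2\le2/m$.

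*Progress.* Integrating over the random point of the segment gives

$$\rho\,\mathbb E\langle\hat h_t,W-V_t\rangle=\mathbb E[H(W,\theta)-H(W_t^+,\theta)].$$

Given the earlier rounds, $e=x_t-q_t$ is independent of $\theta_t$. The same integration therefore gives

$$(1-4\eta)\rho\,\mathbb E\langle\hat g_t,J_t(\theta-u_t)\rangle=\mathbb E\big[F^t_{\tau_0}(\iota(p(\theta))+e)-F^t_{\tau_0}(\iota(p(\theta_t^+))+e)\big].$$

The function $F^t=F(W_t^+,\cdot)$ is $1$-Lipschitz in $\ell_\infty$. Hence, for every $q\in[0,1]^m$,

$$|F^t_{\tau_0}(\iota(q)+e)-F^t(q)|\le\tau_0+3\eta\le4\eta.$$

Moreover, $|\mathbb E\langle\hat g_t,J_t(\theta-u_t)\rangle|\le A$, so dropping the factor $1-4\eta$ costs at most $4A\eta$. Adding the two identities, we obtain

$$\mathbb E\big[\langle\hat h_t,W-V_t\rangle+\langle\hat g_t,J_t(\theta-u_t)\rangle\big]\le\frac{H(W,\theta)-\mathbb EH(W_t^+,\theta_t^+)+8\eta}\rho+4A\eta.\tag{7}$$

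*Regret.* On a set of diameter at most one, projected online gradient descent with step $\lambda$ and vectors $c_t$ has regret at most $\frac1{2\lambda}+\frac\lambda2\sum_t\|c_t\|^2$ for every sequence [24]. Here $\lambda=\eta/A$, and both $\hat h_t$ and $J_t^\top\hat g_t$ have second moment at most $2A^2$. Thus

$$\mathbb E\max_V\frac1R\sum_t\langle\hat h_t,V_t-V\rangle\le2A\eta,\qquad\mathbb E\max_u\frac1R\sum_t\langle\hat g_t,J_t(u_t-u)\rangle\le2A\eta.\tag{8}$$

*Stationarity.* The points $W_t$ and $W_t^+$ are within $\rho\le\varepsilon$ of $W$, and $\|x_t-p(\theta)\|_\infty\le A\rho+3\eta\le\varepsilon$. The sets $\mathcal G_W$ and $\mathcal G_q$ are compact and convex, so

$$h=\frac1R\sum_t\mathbb E\hat h_t\in\mathcal G_W,\qquad g=\frac1R\sum_t\mathbb E\nabla F^t(x_t)\in\mathcal G_q.$$

For any $u\in\Theta$, Theorem 3.3 and Assumption 3.2 give

$$\langle g,J(\theta)(\theta-u)\rangle\le\frac1R\sum_t\mathbb E\langle\hat g_t,J_t(\theta-u)\rangle+16A\kappa\eta+2A\rho.$$

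The last term uses $\|J_t-J(\theta)\|\le A\sqrt m\,\rho$ and $\mathbb E\|\hat g_t\|\le\sqrt{2/m}$.

Insert $g$ and $h$ in (2), and split $\theta-u=(\theta-u_t)+(u_t-u)$ and $W-V=(W-V_t)+(V_t-V)$. Apply (7) and (8). The average of $\mathbb EH(W_t^+,\theta_t^+)$ over $t$ is $\mathbb EH(W',\theta')$, and $16A\kappa\eta+8A\eta\le24A\kappa\eta$. □

### A.4. Proof of Convergence Theorem

*Proof of Theorem 3.4.* The function $F$ is $A$-Lipschitz in $W$ and $1$-Lipschitz in $q$ for the $\ell_\infty$ norm. Hence $\max H-\min H\le A+1\le2A$. Averaging Lemma A.4 over the epochs gives

$$\mathbb E\,\mathrm{gap}_\varepsilon\le\frac{2A}{\rho K}+24A\kappa\eta+2A\rho+\frac{8\eta}\rho.$$

By (4), each term is at most $\varepsilon/4$. The number of passes is at most $K((2\kappa+1)\eta^{-10}+\eta^{-2})$, which is the stated bound. □

*Proof of Corollary 3.5.* In (a), every element of $\mathcal G_q$ is within $\Lambda\varepsilon$ of $\nabla F(\hat p)$ in $\ell_1$. Thus $\mathrm{gap}_0\le\mathrm{gap}_\varepsilon+A\Lambda\varepsilon$.

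In (b), $F$ is affine, so the gap equals $F(\hat p)-\min_PF$.

In (c), $f=-F$ is the multilinear extension of a nonnegative monotone submodular function. It therefore satisfies $\langle\nabla f(q),u-q\rangle\ge f(u)-2f(q)$ for all $q,u\in[0,1]^m$ [10]. If $\|q-\hat p\|_\infty\le\varepsilon$, then $\|\nabla f\|_1\le1$ gives

$$\langle\nabla F(q),\hat p-u\rangle\ge f(u)-2f(\hat p)-3\varepsilon.$$

This inequality passes to convex combinations, so $\mathrm{gap}_\varepsilon\ge\max_Pf-2f(\hat p)-3\varepsilon$. Taking expectations finishes the proof. □

## B. Proof of Theorem 4.1

**The losses.** Fix a smooth $\psi:[0,1]\to[-1,1]$ equal to $-1$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\sigma\in\{\pm1\}^m$, define

$$Y(x)=\sum_i\sigma_i\psi(x_i),\qquad\Psi(Y,r)=Y\,\chi\Big(\frac r{\sqrt{1+Y^2}}\Big),\qquad\mathcal L_\sigma(x)=\frac{c_0}m\,\Psi(Y(x),r(x)).$$

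On binary masks $r=0$. The loss is therefore additive there, and

$$F(p)-\min F=c_0\Big(1+\frac{\langle\sigma,2p-\mathbf 1\rangle}m\Big).\tag{9}$$

Let $Q(x)=\{i:\frac14<x_i<\frac34\}$. Each such gate contributes more than $9/16$ to $r$, so $|Q(x)|\le2r(x)$. It follows that $\|\nabla Y\|^2=O(r)$, and direct differentiation gives $\|\nabla r\|^2\le64r$. Both $Y$ and $r$ have bounded partial derivatives and bounded diagonal Hessians.

The function $\Psi$ and its derivatives vanish when $r\ge2\sqrt{1+Y^2}$. For $0\le r<2\sqrt{1+Y^2}$, its first derivatives are $O(1)$ and its second derivatives are $O(1/\sqrt{1+Y^2})$. By the chain rule, $|\partial_i\mathcal L_\sigma|$ and $\|\nabla^2\mathcal L_\sigma\|$ are $O(c_0/m)$. Choose the absolute constant $c_0$ so that both are at most $1/m$, and set $\varepsilon_0=c_0/2$.

**What a pass reveals.** Call a query *live* if $r(x)<2\sqrt{1+Y(x)^2}$. Any other query returns zero loss and zero gradient. The answer to a live query is determined by the signs on $Q(x)$ and the integer $\sum_{i\notin Q(x)}\sigma_i\psi(x_i)$. The *tag* of a query is this integer if the query is live, and a special symbol otherwise. There are at most $2m+2$ possible tags.

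Draw $\sigma$ uniformly and fix the random seed of the method. We may assume $T\ge1$. For each fixed sequence of $T$ tags, simulate the method with those tags, reading the true signs on $Q(x)$ whenever the tag is an integer. If the answers become inconsistent, continue by any fixed rule.

Let $\mathcal K_t$ be the set of signs read before query $t$. In each simulation, the unread signs are independent and uniform given the history. Hoeffding's inequality gives

$$\Pr\Big(\Big|\sum_{i\notin\mathcal K_t}\sigma_i\psi(x_{t,i})\Big|>D\Big)\le2e^{-D^2/(2m)}.$$

The same bound holds for the output, with coefficients $2\hat p_i-1$ and the set $\mathcal K_{T+1}$.

Take $D=C\sqrt{mT\log m}$ for a large absolute constant $C$. A union bound over the $(T+1)(2m+2)^T$ events shows that none occurs with probability at least $7/8$. Call such a run *good*. The real run coincides with the simulation for its own tags.

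Put $Z_t=|\mathcal K_t|+D+1$. On a good run, $\sqrt{1+Y(x_t)^2}\le Z_t$ and $|\langle\sigma,2\hat p-\mathbf 1\rangle|\le Z_{T+1}$. Every live query then satisfies

$$r(x_t)<2Z_t,\qquad Z_{t+1}\le Z_t+2r(x_t),\tag{10}$$

and every other query leaves $Z_t$ unchanged.

**The three bounds.** With probability at least $3/4$, the run is good and obeys the restriction in the relevant part of the theorem. If all such runs had $Z_{T+1}\le m/4$, then (9) would give expected excess loss at least $\frac34\cdot\frac34c_0>\varepsilon_0$. Hence some such run has $Z_{T+1}>m/4$.

(i) By (10), $Z_{T+1}\le5^T(D+1)$. This exceeds $m/4$ only if $T=\Omega(\log m)$.

(ii) Here $Z_{T+1}\le2kT+D+1$. Thus $kT=\Omega(m)$ or $T\log m=\Omega(m)$, which gives the claim.

(iii) We may assume $T\le m^{1/3}$, so that $Tm^{1/3}\le\sqrt{mT}$. Up to the first live query with softness above $m^{1/3}$, we have

$$Z_t\le D+1+2Tm^{1/3}=O(D).$$

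If such a query exists, its softness is $O(D)$ by (10). The cooling condition then bounds the softness of every later query by $O(BD)$. In either case,

$$m/4<Z_{T+1}=O(BTD)=O\big(BT^{3/2}\sqrt{m\log m}\big).$$

Therefore $T=\Omega((m/(B^2\log m))^{1/3})$. □
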